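# A Short Proof of Asymptotic Normality for Covariance-Weighted Debiasing in Low-Rank Regression

Claude

*Autonomous unpublished manuscript*

**Abstract:** Ke, Song, Zhao and Wang (2026) estimate linear functionals of a low-rank regression coefficient by a covariance-weighted one-step correction. Their main theorem states that the feasible estimator is asymptotically normal. We prove it from one projection identity, Hölder's inequality and a Taylor expansion. Given the nuisance estimates, the estimator is a constant plus a single average of independent variables, so no empirical remainder has to be controlled. The proof allows growing dimension, contains the oracle theorem as a special case, and gives the exact conditional bias, which corrects an unbiasedness claim in the original statement. We also give short treatments of the accompanying lower bound and of Tucker regression.

*Key words and phrases:* Conditional central limit theorem; Debiasing; Low-rank regression; Sample splitting; Tangent space

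## 1. Introduction

Regression on matrix- or tensor-valued covariates is often made tractable by a low-rank constraint on the coefficient. The model is

$$y_i=\langle Z_i,\Theta^*\rangle+\varepsilon_i,\qquad i=1,\dots,N,\tag{1.1}$$

with $\Theta^*$ on a smooth manifold $\mathcal M$. The quantity to be inferred is

$$\Delta_A=\langle A,\Theta^*\rangle$$

for a given loading $A$. For correlated designs, Ke et al. (2026) correct an initial estimate along a tangent direction chosen in the metric of the design covariance. Their Theorem 2, the central limit theorem for the feasible estimator, is the result on which their inference rests. This paper gives a direct proof of that theorem.

### 1.1 Related work

Inference for linear forms of low-rank arrays has been studied by Xia and Yuan (2021), Ma and Xia (2024) and Xu et al. (2025). Li et al. (2026) describe the efficient direction by an information equation on the tangent space.

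The usual analysis of a one-step estimator isolates a leading score and shows that the other terms are negligible. Ke et al. (2026) introduce an adjoint projection, split the error into stochastic, remainder and feasibility terms, and appeal to concentration. Debiased machine learning compares the estimated score with the oracle score (Chernozhukov et al., 2018, 2023). The general theorem in the latter paper assumes a product rate for the errors in the regression and in the debiasing direction, which is not assumed here. Our comparison is with these two routes. For the first we rely on the account in the main text of Ke et al. (2026); we have not examined the proofs in their supplement.

Conditioning on a training sample and applying a central limit theorem to the held-out average is a known device (Rinaldo et al., 2019; Kim and Ramdas, 2024). Our observation is that it applies here to the entire estimator, whose conditional mean has a closed form. The lower bound uses the standard two-point method (Low, 1997; Cai and Guo, 2017). The Tucker analysis uses the tangent projector of Koch and Lubich (2010), in a product form that reflects the intersection description of Gao et al. (2023). Curvature bounds of the kind we derive from it are known (Lubich et al., 2013; Luo and Zhang, 2023).

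### 1.2 Contributions

(1) We prove the feasible and oracle limit theorems together, under the original hypotheses and with no restriction on dimension. The initial error is treated as additional regression noise. This removes the adjoint operator, the remainder term, the concentration step and the comparison with an oracle score. The whole proof is identity (2.1) and Section S1.

(2) The same calculation gives the exact conditional bias and a finite-sample bound for the normal approximation. It uses only finitely many moments, and it needs only the length of the estimated direction to be consistent.

(3) As complements, we prove the lower bound on interval length and verify the hypotheses for Tucker regression. The verification recovers the original corollaries for a fixed model. For models that change with $N$ we use a different rate condition, and we show that the printed one is insufficient.

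### 1.3 Organization and notation

Section 2 recalls the estimators, Section 3 states the results, and Section 4 concludes. All proofs are in the appended Supplementary Material.

Arrays are identified with their vectorizations in $\mathbb R^p$, and $\|B\|_{\mathbf G}^2=B^\top\mathbf GB$. We write $\|\cdot\|_F$ for the Frobenius norm, $\|\cdot\|_2$ for the spectral norm, $\mathbf X^+$ for the pseudoinverse, and $\mathbf B_k=\mathrm{Mat}_k(B)$ for the mode-$k$ unfolding.

Except in Theorem 3, the objects $p,\mathcal M,\Theta^*,A$ and the design distribution may depend on $N$. The noise level, the tensor order $K$, the constants in the assumptions and the generic constants $c,C>0$ do not.

## 2. Covariance-weighted projection and inference

### 2.1 General setup and a projection identity

Let $\mathbf G$ be positive definite, and let $Q$ be the $\mathbf G$-orthogonal projection onto a subspace. Since $Q$ is self-adjoint for the $\mathbf G$-inner product,

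$$\langle A,QB\rangle=(\mathbf G^{-1}A)^\top\mathbf G\,QB=(Q\mathbf G^{-1}A)^\top\mathbf GB\qquad\text{for all }B.\tag{2.1}$$

Put $\mathbf\Sigma=\mathbb E Z_iZ_i^\top$ and $T=T_{\Theta^*}\mathcal M$, and let $P$ be the $\mathbf\Sigma$-orthogonal projection onto $T$. The debiasing direction and the associated variance are

$$\Phi=P\mathbf\Sigma^{-1}A,\qquad V=\sigma^2\|\Phi\|_{\mathbf\Sigma}^2,$$

where $\sigma^2$ is the noise variance. We assume $V>0$ throughout.

### 2.2 Oracle and feasible estimators

The nuisance estimates are an initial estimator $\widehat\Theta$, a positive definite matrix $\widehat{\mathbf\Sigma}$, and the tangent space $\widehat T$ at a point of $\mathcal M$ computed from $\widehat\Theta$. Let $\widehat P$ be the $\widehat{\mathbf\Sigma}$-orthogonal projection onto $\widehat T$, and let $\widehat\Phi=\widehat P\widehat{\mathbf\Sigma}^{-1}A$. The feasible estimator is

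$$\widehat\Delta_A^{\rm fe}=\langle A,\widehat P\widehat\Theta\rangle+\frac1N\sum_{i=1}^N\langle\widehat\Phi,Z_i\rangle\big(y_i-\langle Z_i,\widehat\Theta\rangle\big).\tag{2.2}$$

The oracle estimator $\widehat\Delta_A^{\rm or}$ is the case $\widehat{\mathbf\Sigma}=\mathbf\Sigma$, $\widehat T=T$. We abbreviate

$$H=\widehat\Theta-\Theta^*,\qquad F=\langle A,\widehat P\Theta^*-\Theta^*\rangle .$$

Thus $F$ is the feasibility term in condition (3.16) of Ke et al. (2026). The symbols $\mathbb E'$ and $\mathrm{Var}'$ denote mean and variance given the nuisance estimates.

### 2.3 Tucker tensor regression

Let $\mathcal M$ consist of the $p_1\times\dots\times p_K$ tensors of Tucker rank $\boldsymbol r=(r_1,\dots,r_K)$, so that $p=\prod_kp_k$. The tangent space at $Y=\mathcal G\times_{k=1}^K\mathbf U_k$, with orthonormal factors, is (Koch and Lubich, 2010)

$$T_Y\mathcal M=\Big\{\dot{\mathcal G}\times_{k=1}^K\mathbf U_k+\sum_{k=1}^K\mathcal G\times_k\dot{\mathbf U}_k\times_{j\ne k}\mathbf U_j:\ \dot{\mathbf U}_k^\top\mathbf U_k=\mathbf 0\Big\}.\tag{2.3}$$

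It contains $Y$, and its elements have Tucker rank at most $2\boldsymbol r$.

Split $N=2n$ observations into two folds of size $n$. On one fold, compute $\widehat\Theta$ and its truncated higher-order SVD $Y=\widehat\Theta\times_{k=1}^K\widehat{\mathbf U}_k\widehat{\mathbf U}_k^\top$, where $\widehat{\mathbf U}_k$ holds the $r_k$ leading left singular vectors of $\mathrm{Mat}_k(\widehat\Theta)$. Take $\widehat T=T_Y\mathcal M$ and, from the same fold,

$$\widetilde{\mathbf\Sigma}_k=\frac1n\sum_i\mathrm{Mat}_k(Z_i)\mathrm{Mat}_k(Z_i)^\top,\qquad\widehat{\mathbf\Sigma}=(\mathrm{tr}\,\widetilde{\mathbf\Sigma}_1)^{1-K}\,\widetilde{\mathbf\Sigma}_K\otimes\dots\otimes\widetilde{\mathbf\Sigma}_1 .$$

Evaluate (2.2) on the other fold, exchange the folds, and call the average $\widehat\Delta_A$. Set $\widehat V=\widehat\sigma^2\|\widehat\Phi\|_{\widehat{\mathbf\Sigma}}^2$, where $\widehat\sigma^2$ is the mean squared out-of-fold residual and $(\widehat\Phi,\widehat{\mathbf\Sigma})$ comes from either fold.

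## 3. Theoretical analysis

### 3.1 General asymptotic theory

The assumptions and the numbering of the theorems follow Ke et al. (2026).

**Assumption 1 (Noise).** The $\varepsilon_i$ are independent of each other and of the design. They are centered and uniformly sub-Gaussian, with variance $\sigma^2$.

**Assumption 2 (Covariance).** The $Z_i$ are i.i.d. and centered, and the spectrum of $\mathbf\Sigma$ lies in a fixed interval $[\lambda_{\min},\lambda_{\max}]\subset(0,\infty)$.

**Assumption 3 (Design tails).** For some $\kappa$ and every $u$, $\mathbb Ee^{\langle u,Z_i\rangle}\le e^{\kappa^2\|u\|_{\mathbf\Sigma}^2/2}$.

Because $x^6\le720\cosh x$, these assumptions provide a constant $\tau$ such that

$$\|\varepsilon_i\|_{L^3}\le\tau\sigma,\qquad\|\langle u,Z_i\rangle\|_{L^6}\le\tau\|u\|_{\mathbf\Sigma}\quad\text{for all }u.\tag{3.1}$$

**Theorem 1 (Oracle estimator).** Let Assumptions 1–3 hold, and let $\Theta^*\in T$, as is the case on every fixed-rank manifold. Suppose that $\widehat\Theta$ is independent of the sample and $\|H\|_{\mathbf\Sigma}=o_p(1)$. Then $\mathbb E'\widehat\Delta_A^{\rm or}=\Delta_A$, so the estimator is unbiased whenever it is integrable, and

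$$\sqrt{N/V}\,(\widehat\Delta_A^{\rm or}-\Delta_A)\xrightarrow{d}N(0,1).$$

**Theorem 2 (Feasible estimator).** Let Assumptions 1–3 hold, and let the nuisance estimates be independent of the sample. Then

$$\mathbb E'\widehat\Delta_A^{\rm fe}-\Delta_A=b:=F+\widehat\Phi^\top(\widehat{\mathbf\Sigma}-\mathbf\Sigma)H.\tag{3.2}$$

Suppose further that

$$\begin{gathered}\|H\|_{\mathbf\Sigma}=o_p(1),\qquad\|\widehat{\mathbf\Sigma}-\mathbf\Sigma\|_2=O_p(N^{-1/2}),\\ \|\widehat\Phi-\Phi\|_{\mathbf\Sigma}=o_p(\|\Phi\|_{\mathbf\Sigma}),\qquad F=o_p(\sqrt{V/N}).\end{gathered}\tag{3.3}$$

Then $b=o_p(\sqrt{V/N})$ and

$$\sqrt{N/V}\,(\widehat\Delta_A^{\rm fe}-\Delta_A)\xrightarrow{d}N(0,1).$$

**Remark 1.** Conditions (3.3) are those of the original theorem, where the covariance rate is written in terms of $n=N/2$. That theorem also asserts $\mathbb E\widehat\Delta_A^{\rm fe}=\Delta_A$, which is false in general. Take $\mathcal M=\mathbb R$, $A=1$, $Z_i\sim N(0,1)$, $\widehat{\mathbf\Sigma}=1+N^{-1/2}$ and $H=N^{-1/2}$. All hypotheses hold and $F=0$, but the bias is $1/(N+\sqrt N)$. Formula (3.2) is the correct replacement.

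**Remark 2.** The proof uses the tail assumptions only through (3.1). It uses the second condition in (3.3) only through $\sqrt N\|\widehat{\mathbf\Sigma}-\mathbf\Sigma\|_2\|H\|_{\mathbf\Sigma}=o_p(1)$, and the third only through $\|\widehat\Phi\|_{\mathbf\Sigma}/\|\Phi\|_{\mathbf\Sigma}\to1$ in probability. Theorem 2 therefore holds under these weaker conditions.

**Local optimality of confidence intervals.** The next result shows that the length scale $\sqrt{V/N}$ cannot be improved.

**Theorem 3 (Lower bound).** Fix a $C^1$ embedded manifold $\mathcal M$, a set $\mathcal U\subset\mathcal M$ containing a relative neighborhood of $\Theta^*$, a loading $A$ and $\alpha\in(0,1/2)$. Let Assumptions 1–2 hold with fixed $\mathbf\Sigma$ and Gaussian errors. There is $N_0$ such that, for $N\ge N_0$, every interval CI that covers $\langle A,\Theta\rangle$ with probability at least $1-\alpha$ under each $\Theta\in\mathcal U$ satisfies

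$$\sup_{\Theta\in\mathcal U}\mathbb E_\Theta|{\rm CI}|\ \ge\ \mathbb E_{\Theta^*}|{\rm CI}|\ \ge\ \tfrac14(1-2\alpha)^2\sqrt{V/N}.$$

**Remark 3.** The threshold $N_0$ is absent from the original statement, but it is needed. For fixed $N$ and small enough $\mathcal U$, an arbitrarily short deterministic interval covers every $\langle A,\Theta\rangle$ with $\Theta\in\mathcal U$.

### 3.2 Verification for Tucker tensor regression

**Assumption 4 (Kronecker design).** $Z_i=\mathcal S_i\times_{k=1}^K\mathbf L_k$ for deterministic invertible $\mathbf L_k$. The entries of $\mathcal S_i$ are i.i.d., centered and $\kappa$-sub-Gaussian, with unit variance.

Let $\lambda$ be the least nonzero singular value among the unfoldings of $\Theta^*$. Let $\delta$ be the larger of the two folds' errors $\|\widehat\Theta-\Theta^*\|_F$. Let $\mu$ be the least number such that

$$|\langle A,B\rangle|\le\mu\|\Phi\|_{\mathbf\Sigma}\|B\|_{\mathbf\Sigma}\quad\text{whenever $B$ has Tucker rank at most }4\boldsymbol r.\tag{3.4}$$

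By (2.1), $\langle A,\Phi\rangle=\|\Phi\|_{\mathbf\Sigma}^2$, so $\mu\ge1$.

**Corollary 1 (Cross-fitting and Wald inference).** Let Assumptions 1–4 hold, let $\max_kp_k^2=O(p)$, and suppose that

$$\delta+\mu\delta/\lambda+\sqrt N\,\mu\delta^2/\lambda=o_p(1).\tag{3.5}$$

Then $\sqrt{N/V}(\widehat\Delta_A-\Delta_A)$ and $\sqrt{N/\widehat V}(\widehat\Delta_A-\Delta_A)$ both converge in distribution to $N(0,1)$.

**Remark 4.** For a fixed model and loading, (3.5) says that $\delta=o_p(N^{-1/4})$, which follows from condition (3.19) of Ke et al. (2026). Their Corollaries 1 and 2 then follow, without their Assumptions 5–7.

For changing models, (3.5) is a different condition from theirs. Some change is necessary, because their condition scales as $\delta^2/\lambda^2$. Take $2\times2$ matrices, a standard Gaussian design, $A=\mathbf I_2$, and

$$\Theta^*=\lambda e_1e_1^\top,\quad\widehat\Theta=\lambda(e_1+te_2)(e_1+te_2)^\top,\quad\lambda=N^{1/4},\quad t=N^{-1/3}.$$

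Their assumptions hold with alignment constant $\sqrt2$, and $\delta^2/\lambda^2=o(N^{-1/2})$. However, $\Theta^*-\lambda t^2e_2e_2^\top\in\widehat T$ and $\widehat P(e_2e_2^\top)=o_p(1)$, so $\sqrt NF=-N^{1/12}\{1+o_p(1)\}$. The other conditions in (3.3) hold. By (S.4) below, applied to each fold, the normalized error diverges.

## 4. Conclusion

Given the nuisance estimates, the covariance-weighted estimator is an ordinary average. Its mean follows from the self-adjointness of a projection, and the initial error inflates its variance by a factor $1+O(\|H\|_{\mathbf\Sigma}^2)$. These two facts and a third-moment bound give the limit theorem. Low-rank geometry is needed only to check the hypotheses in a particular model.

## Supplementary Material

### S1. Proof of Theorems 1 and 2

Condition on the nuisance estimates, and put

$$\xi_i=\langle\widehat\Phi,Z_i\rangle,\quad\zeta_i=\langle H,Z_i\rangle,\quad W_i=\xi_i(\varepsilon_i-\zeta_i),\quad s=\sigma\|\widehat\Phi\|_{\mathbf\Sigma},\quad\rho=\|H\|_{\mathbf\Sigma}/\sigma .$$

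*The mean.* The $W_i$ are the summands in (2.2). They are conditionally independent, with $\mathbb E'W_i=-\widehat\Phi^\top\mathbf\Sigma H$. By (2.1), $\langle A,\widehat P\widehat\Theta\rangle=\Delta_A+F+\widehat\Phi^\top\widehat{\mathbf\Sigma}H$. Hence

$$\widehat\Delta_A^{\rm fe}-\Delta_A=b+\frac1N\sum_{i=1}^N(W_i-\mathbb E'W_i),\tag{S.1}$$

which proves (3.2).

*The moments.* The variables $\xi_i\varepsilon_i$ and $\xi_i\zeta_i$ are uncorrelated, and the first has variance $s^2$. By (3.1), independence and Hölder's inequality, their $L^3$ norms are at most $\tau^2s$ and $\tau^2s\rho$. Therefore

$$s^2\le\mathrm{Var}'W_i\le s^2(1+\tau^4\rho^2),\qquad\mathbb E'|W_i-\mathbb E'W_i|^3\le8\tau^6s^3(1+\rho)^3.\tag{S.2}$$

*The limit.* This is Lyapunov's classical argument. If $X$ is centered with variance $v$, a second-order Taylor expansion for $X$ and for a $N(0,v)$ variable gives

$$|\mathbb Ee^{itX}-e^{-vt^2/2}|\le\tfrac16|t|^3(\mathbb E|X|^3+2v^{3/2})\le\tfrac12|t|^3\,\mathbb E|X|^3 .$$

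Apply this to the summands of $S=\sum_i(W_i-\mathbb E'W_i)/(s\sqrt N)$, with $S=0$ if $s=0$. Two products of numbers in the unit disc differ by at most the sum of the distances between corresponding factors. So on $\{s>0\}$, (S.2) yields

$$\big|\mathbb E'e^{itS}-e^{-t^2/2}\big|\le\frac{4\tau^6|t|^3(1+\rho)^3}{\sqrt N}+\frac{\tau^4t^2\rho^2}{2}.\tag{S.3}$$

Under (3.3), $\rho\to0$ and $s/\sqrt V\to1$ in probability. The left side of (S.3) is at most $2$, so bounded convergence gives $\mathbb Ee^{itS}\to e^{-t^2/2}$, that is, $S\xrightarrow{d}N(0,1)$. Also

$$|b-F|\le\lambda_{\min}^{-1}\|\widehat{\mathbf\Sigma}-\mathbf\Sigma\|_2\,s\rho=o_p(\sqrt{V/N}).$$

Thus (S.1) becomes

$$\sqrt{N/V}\,(\widehat\Delta_A^{\rm fe}-\Delta_A)=S+\sqrt{N/V}\,F+o_p(1),\tag{S.4}$$

and Theorem 2 follows. Theorem 1 is the case $\widehat{\mathbf\Sigma}=\mathbf\Sigma$, $\widehat T=T$, in which $\widehat\Phi=\Phi$ and $b=F=0$. ∎

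### S2. Proof of Theorem 3

Let $\beta=1-2\alpha$ and $t=\beta\sigma/\sqrt N$. Choose a $C^1$ curve $\gamma$ in $\mathcal M$ with $\gamma(0)=\Theta^*$ and $\gamma'(0)=\Phi/\|\Phi\|_{\mathbf\Sigma}$, and put $D=\gamma(t)-\Theta^*$. Since $\langle A,\Phi\rangle=\|\Phi\|_{\mathbf\Sigma}^2$, for all large $N$ we have

$$\gamma(t)\in\mathcal U,\qquad\|D\|_{\mathbf\Sigma}\le5t/4,\qquad\langle A,D\rangle\ge t\|\Phi\|_{\mathbf\Sigma}/2 .$$

Given the design, the laws of the responses under $\Theta^*$ and $\gamma(t)$ are spherical Gaussians. Their total variation distance is at most $\{\sum_i\langle D,Z_i\rangle^2\}^{1/2}/(\sigma\sqrt{2\pi})$. By Jensen's inequality, the joint laws of the data are within $\sqrt N\|D\|_{\mathbf\Sigma}/(\sigma\sqrt{2\pi})\le\beta/2$.

Under $\Theta^*$, the interval therefore contains both $\Delta_A$ and $\Delta_A+\langle A,D\rangle$ with probability at least $1-2\alpha-\beta/2=\beta/2$. Its expected length is at least $\beta t\|\Phi\|_{\mathbf\Sigma}/4=\beta^2\sqrt{V/N}/4$. ∎

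### S3. Proof of Corollary 1

The geometry reduces to the matrix case, one unfolding at a time. Distances in the following lemma are in the Frobenius norm.

**Lemma S1.** If $Y\in\mathcal M$ and $d=\|Y-\Theta^*\|_F$, then

$$\mathrm{dist}(\Theta^*,T_Y\mathcal M)\le Kd^2/\lambda,\qquad\mathrm{dist}(B,T_Y\mathcal M)\le2Kd\,\|B\|_F/\lambda\quad(B\in T).$$

*Proof.* Let $\mathsf C_k$ and $\mathsf R_k$ be the orthogonal projections onto the column and row spaces of $\mathbf Y_k$. They act on tensors by left and right multiplication of the $k$th unfolding. Then $\Pi_k=\mathsf C_k+(I-\mathsf C_k)\mathsf R_k$ is an orthogonal projection.

Every tensor $\mathsf R_kB$ has the form $Y\times_k\mathbf M$. So for $j\ne k$ we have $\mathsf C_j\mathsf R_k=\mathsf R_k$ and, taking adjoints, $\mathsf R_k\mathsf C_j=\mathsf R_k$. Each $\mathsf C_j$ thus commutes with all of these operators, and any product containing both $I-\mathsf C_j$ and $\mathsf R_k$ with $j\ne k$ vanishes. Expanding gives

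$$\Pi_1\cdots\Pi_K=\mathsf C_1\cdots\mathsf C_K+\sum_k(I-\mathsf C_k)\mathsf R_k .$$

By (2.3), the right side maps into $T_Y\mathcal M$. Since $I-\Pi_1\cdots\Pi_K=\sum_k\Pi_1\cdots\Pi_{k-1}(I-\Pi_k)$, every tensor $B$ satisfies

$$\mathrm{dist}(B,T_Y\mathcal M)\le\sum_k\|(I-\mathsf C_k)\mathbf B_k(I-\mathsf R_k)\|_F.\tag{S.5}$$

Fix $k$ and let $\mathbf X=\mathrm{Mat}_k(\Theta^*)$, so that $\|\mathbf X^+\|_2\le1/\lambda$. Both $(I-\mathsf C_k)\mathbf X$ and $\mathbf X(I-\mathsf R_k)$ have Frobenius norm at most $d$, because $\mathbf X$ may be replaced in them by $\mathbf X-\mathbf Y_k$. For $B=\Theta^*$, insert $\mathbf X=\mathbf X\mathbf X^+\mathbf X$ in (S.5) to get the first bound. For $B\in T$, (2.3) gives

$$\mathbf B_k=\mathbf X\mathbf X^+\mathbf B_k+(I-\mathbf X\mathbf X^+)\mathbf B_k\mathbf X^+\mathbf X,$$

and inserting this gives the second. ∎

We now check (3.3) for each fold. Its first condition is immediate from (3.5).

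*Covariance.* We use the Hanson–Wright inequality (Rudelson and Vershynin, 2013): if $g$ has independent, centered, $\kappa$-sub-Gaussian entries of unit variance, then for every fixed matrix $\mathbf Q$ and $x>0$,

$$\mathbb P(|g^\top\mathbf Qg-\mathrm{tr}\,\mathbf Q|>x)\le2\exp\{-c_\kappa\min(x^2/\|\mathbf Q\|_F^2,\ x/\|\mathbf Q\|_2)\}.$$

Put $\mathbf J_k=\bigotimes_{j\ne k}\mathbf L_j^\top\mathbf L_j$, whose condition number is at most $\lambda_{\max}/\lambda_{\min}$. Then $\widetilde{\mathbf\Sigma}_k=(\mathrm{tr}\,\mathbf J_k)\mathbf L_k\mathbf M_k\mathbf L_k^\top$, where

$$\mathbf M_k=\frac1{n\,\mathrm{tr}\,\mathbf J_k}\sum_i\mathrm{Mat}_k(\mathcal S_i)\,\mathbf J_k\,\mathrm{Mat}_k(\mathcal S_i)^\top .$$

For a unit vector $u$, stack the vectors $\mathrm{Mat}_k(\mathcal S_i)^\top u$ into a vector $g$ of length $m=np/p_k\ge cnp_k$. Then $u^\top\mathbf M_ku=g^\top\mathbf Qg$, where $\mathbf Q\succeq0$, $\mathrm{tr}\,\mathbf Q=1$ and $\|\mathbf Q\|_F^2\le\|\mathbf Q\|_2\le C/m$. A union bound over a $1/4$-net of the unit sphere gives

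$$\mathbb P(\|\mathbf M_k-\mathbf I\|_2>2x)\le2\cdot9^{p_k}e^{-cnp_kx^2},\qquad0<x\le1 .$$

Hence $\|\mathbf M_k-\mathbf I\|_2=O_p(n^{-1/2})$ and $\mathrm{tr}\,\widetilde{\mathbf\Sigma}_1=\{1+O_p(n^{-1/2})\}\,\mathrm{tr}\,\mathbf\Sigma$. With $\mathbf L=\mathbf L_K\otimes\dots\otimes\mathbf L_1$, we have $\mathbf L\mathbf L^\top=\mathbf\Sigma$ and $\prod_k\mathrm{tr}\,\mathbf J_k=(\mathrm{tr}\,\mathbf\Sigma)^{K-1}$. Therefore

$$\widehat{\mathbf\Sigma}=\{1+O_p(n^{-1/2})\}\,\mathbf L(\mathbf M_K\otimes\dots\otimes\mathbf M_1)\mathbf L^\top,$$

which gives the second condition. In particular, $\|\cdot\|_F$, $\|\cdot\|_{\mathbf\Sigma}$ and $\|\cdot\|_{\widehat{\mathbf\Sigma}}$ are uniformly equivalent with probability tending to one.

*Feasibility term.* Telescoping and the Eckart–Young theorem give

$$\|Y-\widehat\Theta\|_F\le\sum_k\|(\mathbf I-\widehat{\mathbf U}_k\widehat{\mathbf U}_k^\top)\mathrm{Mat}_k(\widehat\Theta)\|_F\le K\delta .$$

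So $d\le(K+1)\delta<\lambda$ with probability tending to one, and then $Y$ has Tucker rank exactly $\boldsymbol r$. Inequality (3.4) applies on $T+\widehat T$, which contains $\widehat P\Theta^*-\Theta^*$. Lemma S1 and norm equivalence give

$$|F|\le C\mu\|\Phi\|_{\mathbf\Sigma}\,\delta^2/\lambda=o_p(\sqrt{V/N}).$$

*Direction.* Let $\widetilde P$ be the $\mathbf\Sigma$-orthogonal projection onto $\widehat T$, and put $\widetilde\Phi=\widetilde P\mathbf\Sigma^{-1}A$. Orthogonal projections of equal rank satisfy $\|\widetilde P-P\|=\|(I-\widetilde P)P\|$ in the associated operator norm (Golub and Van Loan, 2013, Section 2.5). By Lemma S1, this norm is at most $C\delta/\lambda$. For $u=\widetilde\Phi-\Phi$, (2.1) and (3.4) give

$$\|u\|_{\mathbf\Sigma}^2=\langle A,(\widetilde P-P)u\rangle\le C(\mu\delta/\lambda)\|\Phi\|_{\mathbf\Sigma}\|u\|_{\mathbf\Sigma},$$

so $\|u\|_{\mathbf\Sigma}=o_p(\|\Phi\|_{\mathbf\Sigma})$.

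For $w=\widehat\Phi-\widetilde\Phi\in\widehat T$, (2.1) gives $\widehat\Phi^\top\widehat{\mathbf\Sigma}w=\langle A,w\rangle=\widetilde\Phi^\top\mathbf\Sigma w$. Hence $\|w\|_{\widehat{\mathbf\Sigma}}^2=\widetilde\Phi^\top(\mathbf\Sigma-\widehat{\mathbf\Sigma})w$, and so $\|w\|_{\mathbf\Sigma}=O_p(n^{-1/2})\|\widetilde\Phi\|_{\mathbf\Sigma}$. This completes the verification of (3.3).

*Combining the folds.* The two fold estimators are dependent, so here we use the customary comparison with $W_i^0=\langle\Phi,Z_i\rangle\varepsilon_i$. As in (S.2),

$$\mathrm{Var}'(W_i-W_i^0)\le\sigma^2\|\widehat\Phi-\Phi\|_{\mathbf\Sigma}^2+\tau^4s^2\rho^2=o_p(V).$$

Apply (S.1) and the conditional Chebyshev inequality on each fold, and average:

$$\widehat\Delta_A-\Delta_A=\frac1N\sum_{i=1}^NW_i^0+o_p(\sqrt{V/N}).$$

Theorem 1 with $\widehat\Theta=\Theta^*$ now gives the first limit.

Finally, the triangle inequality and the conditional Markov inequality on each fold give

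$$\Big|\widehat\sigma-\Big(\frac1N\sum_i\varepsilon_i^2\Big)^{1/2}\Big|\le\Big(\frac1N\sum_i\zeta_i^2\Big)^{1/2}=o_p(1).$$

By the law of large numbers, $\widehat\sigma\to\sigma$ in probability. Together with (3.3), this gives $\widehat V/V\to1$ in probability, and the second limit follows. ∎
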